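# Unconditional Lower Bounds for Learning Register Automata with Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the active learning of register automata whose guards use addition. The bounds need no complexity assumption. They hold for computationally unbounded learners that may ask tree queries and see the guards and assignments of accepting runs, but not the control locations. The targets are deterministic, have five registers and accept finite languages. Hypotheses are deterministic register automata with arbitrary polynomial guards of bounded degree. For targets of size $s$, every learner needs $2^{\Omega(s^{1/7})}$ queries or a hypothesis of that size. Allowing polynomial dependence on the length of counterexamples does not help, unless the number of registers in the hypotheses grows as a power of that length. For learning symbolic trace languages, we rule out polynomial learners with no restriction on the registers or relations of their hypotheses.

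## 1 Introduction

Active learning constructs a model of a component by querying it. For finite automata, $L^*$ [2] needs a number of queries that is polynomial in the size of the smallest model and in the length of counterexamples. None of its hypotheses is larger than that model. One would like the same guarantees for components that compute with data.

Cassel, Howar, Jonsson and Steffen [6] extended $L^*$ to register automata (RAs) over a theory of data, and their implementation supports sums. Their algorithm $SL^*$ uses *tree queries*, which describe all data instantiations of given sequences of actions. Its query bounds are polynomial in the size of an automaton that depends on how tree queries are answered. They note that arithmetic constraints are expensive to infer by testing, and they propose symbolic execution as a way forward.

This raises the question of whether the expense lies only in answering tree queries. If these answers were supplied and guards were visible, could RAs with arithmetic be learned as efficiently as finite automata?

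In this paper, we show that they could not. Our targets are deterministic RAs with five registers over equality, addition and increment. Let $s$ be the size of the target and $m$ the length of the longest counterexample so far. Hypotheses are deterministic RAs whose guards may use any real polynomials of degree at most a constant $\Delta$.

1. Every learner needs $2^{\Omega(s^{1/7})}$ queries or a hypothesis of size $2^{\Omega(s^{1/7})}$. The counterexamples used for this bound are long.
2. No learner keeps the number of queries and the size of its hypotheses polynomial in $s$ and $m$ while using at most $\mathrm{poly}(s)\cdot m^{1/(17\Delta)}$ registers.
3. For the symbolic trace languages of Vaandrager and Midya [18], the bound in item 1 holds with counterexamples of polynomial length. Here hypotheses may use any registers and any relations.

In all three results, the learner is told in advance the guard and the assignment of every action. Only the finite control is hidden.

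**Illustrating example.** Addition lets a register record a string of bits. Starting from $X=0$, each bit is appended by doubling $X$ and then incrementing or keeping it. The input supplies each new value, and a guard checks it. The bits $1,1,0$ give

$$dbl(0)\ inc(1)\ dbl(2)\ inc(3)\ dbl(6)\ keep(6).$$

Much later, the automaton can demand that these steps be undone and test for zero:

$$keep(6)\ hlv(3)\ dec(2)\ hlv(1)\ dec(0)\ hlv(0)\ zero(0).$$

Only the original bits, in reverse order, pass this test. An RA can therefore process its input on trust and check afterwards that the input was well formed.

**Main ideas.** An input contains many pairs of long bit strings. The strings in a pair must be nearly equal or nearly complementary, and this is checked at the end, as in the example. Each pair is followed by one more bit, which is not recorded. The last action must report the parity of the bits that follow nearly complementary pairs.

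A small automaton can classify a pair by looking at a few secret coordinates. For a random secret, it errs on any fixed input with exponentially small probability. A teacher can thus answer exponentially many queries according to the error-free language, while remaining truthful for almost every secret.

The main work is to show that no automaton of moderate size accepts the error-free language. The teacher then always has a counterexample that says almost nothing about the secret. A simple count of states does not show this, because one register can hold all recorded strings and a hypothesis may apply arbitrary polynomial tests to it. We use a geometric argument to find a large product set of inputs on which these tests do not help.

**Related work.** The framework of [6] is developed in [7]. Later algorithms reduce the number of tests [9], most recently for the theory of equality [11]. Garhewal et al. [13] obtain guards by tainting, and Vaandrager and Midya [18] prove a Myhill–Nerode theorem for symbolic traces as a basis for such grey-box learning. Our results give worst-case limits for both approaches once addition is present.

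Angluin and Kharitonov [5] make membership queries useless by requiring inputs to carry signatures. Their results allow any hypothesis format, but need cryptographic assumptions and efficient learners. Fisman, Frenkel and Zilles [10] obtain a negative result for symbolic automata from the hardness of learning individual guards. We know of no earlier unconditional superpolynomial bound for a fixed number of registers over a fixed arithmetic theory.

Several of our tools are known. The adversary argument follows approximate fingerprints [4] and certificates [14]. The classification of pairs adapts rounding by random directions [15]. Lemma 3 uses the sampling technique of Clarkson [8] and Meiser [17]. Lemma 4 is a variant, with explicit dependence on the dimension, of results on homogeneous subsets of semi-algebraic relations [1, 12].

**Outline.** Sec. 2 defines automata and queries. Sec. 3 constructs the targets. Sec. 4 shows that the error-free language has no automaton of moderate size. Sec. 5 derives the lower bounds, and Sec. 6 concludes.

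## 2 Preliminaries

**Theory and data words.** The data domain is any one of $\mathbb N,\mathbb Z,\mathbb Q,\mathbb R$. The *theory of addition* has the relations $x=y$, $x=y+z$ and $x=y+1$. A *data word* is a sequence $\alpha_1(d_1)\dots\alpha_n(d_n)$, where the $\alpha_i$ come from a finite set $\Sigma$ of *actions* and the $d_i$ are data values. Logarithms are to base 2. The *density* of a subset of a finite set is its probability under the uniform distribution.

**Register automata.** As in [6], an RA has finitely many locations. Each is accepting or rejecting and has a finite set of registers, which is empty for the initial location. A transition carries an action $\alpha(p)$, a guard over $p$ and the registers, and an assignment. The assignment fills each register of the next location with $p$ or with the content of a current register.

We consider deterministic RAs, and a word without a run is rejected. Overlapping guards are permitted if they are resolved by a fixed priority order. This also covers nondeterministic RAs that never block and whose runs on a word all have the same verdict.

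The *size* of an RA is its total number of locations, registers, transitions and atoms in guards. Targets use only the theory of addition, whereas hypotheses may use more.

**Definition 1.** An RA has *degree* $\Delta\ge1$ if its guards are Boolean combinations of atoms $P=0$ and $P>0$, where $P$ is a real polynomial of degree at most $\Delta$. Such an RA, with at most $K$ registers per location, is *$r$-bounded* if its size is at most $2^r$ and $(2K+2)^\Delta\le r$. □

The coefficients of the polynomials do not count towards the size.

**Queries.** An *equivalence query* submits a hypothesis. The teacher confirms it or returns a word on which it differs from the target. The learner *succeeds* when a hypothesis is confirmed. We subsume all other queries under one kind.

**Definition 2.** A *slice query* is a sequence $a\in\Sigma^*$. Its answer consists of all accepted data words whose sequence of actions is a prefix of $a$, together with the guards and assignments used in their runs. Locations are not revealed. □

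A membership query needs one slice query. A tree query $(u,V)$ asks which words $uv$ are accepted, where the sequence of actions of $v$ lies in the finite set $V$. It counts as $|V|$ slice queries. We assume that the returned tree is determined by $u$, $V$ and these slices. This holds for trees built by testing the words in question, and it excludes oracles that encode unrelated information in redundant guards.

Learners may be randomized and have unlimited computing power.

## 3 The Target Automata

This section constructs a family of small automata $\mathcal A_c$ and an automaton $\mathcal A_*$ that queries can hardly tell apart from them.

**Parameters.** Let $k$ and $r$ be powers of two with $k\le r\le 2^k$, where $k$ exceeds a sufficiently large absolute constant. Put

$$t=r^2,\qquad \ell=k^3r^7,\qquad n=256k^3\ell,\qquad \lambda=\log(2tn).$$

Then $t,\ell,n$ are powers of two, and $\lambda=O(\log r)=O(k)$.

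A *block* is an element of $\Omega=\{0,1\}^n$. A pair $(x,y)$ of blocks has *kind* $b\in\{0,1\}$ if $x_i\oplus y_i=b$ for all but at most $\ell$ coordinates $i$. Since $\ell<n/2$, a pair has at most one kind.

**Actions.** The registers are $X,Y,C,U,F$. For each register $R$ there are eight actions, each of which assigns $R:=p$ and leaves the other registers unchanged.

| Action | Guard | Action | Guard |
|---|---|---|---|
| $clr_R$ | $p=p+p$ | $keep_R$ | $p=R$ |
| $inc_R$ | $p=R+1$ | $dec_R$ | $R=p+1$ |
| $dbl_R$ | $p=R+R$ | $hlv_R$ | $R=p+p$ |
| $zero_R$ | $p=R\wedge p=p+p$ | $nz_R$ | $p=R\wedge p\ne p+p$ |

The action $copy$ has guard $p=C$ and assigns $U:=p$. The actions $bit_0$ and $bit_1$ have guard $p=p+p$ and change no register.

All sequences of actions below begin by clearing the five registers. Each guard determines $p$, so a sequence $a$ has at most one instantiation that satisfies all guards. If it has one, we call $a$ *feasible* and denote that data word by $[a]$.

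A *controller* is a partial deterministic finite automaton over $\Sigma$ that starts with the five clearing steps. Attaching the guards and assignments, and making all locations accepting, turns it into a deterministic RA. This RA accepts $[a]$ for every feasible $a$ that the controller can read.

**Scripts.** We use the following abbreviations.

- $push_R(b)$ is $dbl_R$, followed by $inc_R$ if $b=1$ and by $keep_R$ if $b=0$.
- $pop_R(b)$ is $dec_R$ if $b=1$ and $keep_R$ if $b=0$, followed by $hlv_R$.
- $set_R(2^e)$ is $clr_R\ inc_R$, followed by $e$ actions $dbl_R$.
- A *tick* is $dec_C\ copy\ pop_U(b_0)\cdots pop_U(b_{\lambda-1})\ zero_U$, for some bits $b_i$.

In each of the four domains,

$$pop_R(b_0)\cdots pop_R(b_{e-1})\ zero_R\ \text{ can be executed iff } R=\textstyle\sum_i b_i2^i. \tag{1}$$

Indeed, the guards force this equation, and when it holds all intermediate values are natural numbers. A feasible tick therefore decrements $C$ and displays its new value in binary.

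**Definition 3.** Let $(x^1,y^1),\dots,(x^t,y^t)$ be pairs of kinds $b_1,\dots,b_t$, and let $z\in\{0,1\}^t$. Their *script* $\sigma$ is the following sequence, in which every tick displays the correct value.

- *Recording phase.* Clear the registers and perform $set_C(2tn)$. For $j=1,\dots,t$:
  - for $i=1,\dots,n$, perform a tick and $push_X(x^j_i)$;
  - for $i=1,\dots,n$, perform a tick and $push_Y(y^j_i)$;
  - perform $bit_{z_j}$.
- *Checking phase.* Perform $set_C(tn)$. For $j=t,\dots,1$:
  - perform $bit_{b_j}$ and $set_F(\ell)$;
  - for $i=n,\dots,1$, perform a tick, $pop_X(x^j_i)$ and $pop_Y(y^j_i)$, followed by $keep_F\ keep_F$ if $x^j_i\oplus y^j_i=b_j$ and by $nz_F\ dec_F$ otherwise.

  End with $zero_X\ zero_Y$.

The *result* of the script is $f(\sigma)=\bigoplus_j b_jz_j$. □

Scripts are feasible and all have the same length, which we denote by $M-1$. We have $M=O(tn\lambda)=O(k^6r^9\log r)$, so $M\le r^{16}$. Their data values are natural numbers of at most $M$ bits.

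**Lemma 1.** There is a controller $P$ with $O(k)$ states and a terminal state such that the feasible sequences leading to that state are exactly the scripts. Every feasible sequence that $P$ can read has length less than $M$.

*Proof.* The controller follows the pattern of Def. 3 and allows arbitrary bits in $push$, $pop$ and $bit$ steps. It counts steps only within a tick or a $set$. During a tick it notes whether the lowest $\log n$ digits are all zero, and whether all digits are zero. These conditions signal the last coordinate of a block and of a phase, respectively. Apart from this it needs a constant number of bits, including the announced kind and the two bits just popped. This gives $O(\lambda)$ states.

In a feasible sequence, (1) forces all ticks to display the correct values. Hence every loop has the prescribed number of iterations, which gives the length bound. If the terminal state is reached, each of $X$ and $Y$ has undergone $tn$ pushes and $tn$ pops. By (1), the popped bits are the pushed bits in reverse order. The tests $nz_F$ allow at most $\ell$ decrements per pair, so every pair has its announced kind. The sequence is thus a script. Conversely, $P$ reads every script. □

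**Secrets.** Divide the $n$ coordinates into $32k$ consecutive *segments*, and each segment into $8k^2$ consecutive *cells* of length $\ell$. A *secret* $c$ selects, in each cell $h$, a coordinate $i_h$ and a sign $\varepsilon_h\in\{-1,1\}$. In a random secret, all these choices are uniform and independent. For a segment $g$ and a block $x$, let

$$S_g(x)=\sum_{h\text{ in }g}\varepsilon_h(-1)^{x_{i_h}}.$$

The *guess* for a pair $(x,y)$ is obtained from the first segment $g$ with $|S_g(x)|>2k$. It is $0$ if $S_g(y)$ has the same sign as $S_g(x)$, and $1$ otherwise. If there is no such segment, the guess is $0$. Define $f_c(\sigma)$ like $f(\sigma)$, with guesses in place of kinds.

The value $f_c(\sigma)$ can be computed alongside $P$ during the recording phase. It suffices to store:

- the number of the current cell, with $O(k^3)$ possible values;
- the running sum in the current segment, with $O(k^2)$ values;
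- the segment chosen for the current pair and the sign of its sum, with $O(k)$ values;
- a constant number of bits, including the current guess and the parity so far.

The lowest $\log\ell$ digits of a tick identify the coordinate within its cell. The controller recognizes $i_h$ and the end of the cell by comparing these digits, as they arrive, with built-in constants. We let this bookkeeping never block, and define it arbitrarily on infeasible sequences.

Let $\mathcal A_c$ be the RA of this extended controller, with one further step $bit_{f_c(\sigma)}$ allowed after the terminal state of $P$. It has five registers and size $O(k^7)$.

Let $\mathcal A_*$ be the RA of a controller that reads the feasible sequences of $P$ and the sequences $\sigma\,bit_{f(\sigma)}$ for all scripts $\sigma$. Such a controller exists because these sequences form a finite prefix-closed set.

**Lemma 2.** For each $a\in\Sigma^*$ and a random secret $c$, the slice query $a$ has different answers for $\mathcal A_c$ and $\mathcal A_*$ with probability at most $2^{-2k}$.

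*Proof.* The answers can differ only if $a$ begins with a script $\sigma$ such that $f_c(\sigma)\ne f(\sigma)$. At most one script is a prefix of $a$. Consider one of its pairs $(x,y)$, of kind $b$.

At most $\ell$ coordinates violate $x_i\oplus y_i=b$. The cells select such coordinates independently, with probabilities that sum to at most 1. Hence $k$ or more are selected with probability at most $1/k!$. If fewer are selected, then $|S_g(y)-(-1)^bS_g(x)|<2k$ for every $g$. The guess is then correct, provided that some segment has $|S_g(x)|>2k$.

The $S_g(x)$ are independent sums of $8k^2$ uniform signs. Such a sum $S$ satisfies $\mathbb E S^2=8k^2$ and $\mathbb E S^4\le3(\mathbb E S^2)^2$. The Paley–Zygmund inequality, $\Pr[Z>\frac12\mathbb EZ]\ge(\mathbb EZ)^2/(4\,\mathbb EZ^2)$, applied to $Z=S^2$ gives $\Pr[|S|>2k]\ge1/12$.

The guess is therefore wrong with probability at most $1/k!+(11/12)^{32k}$. For large $k$ this is at most $2^{-4k}$, because $(11/12)^{32}<1/16$. A union bound over the $t\le2^{2k}$ pairs completes the proof. □

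## 4 Limits of Bounded Automata

We now show that every $r$-bounded automaton gets the result of some script wrong. We begin with two geometric lemmas, in which $D\ge2$, $S\ge1$, and all implicit constants are absolute.

**Cones.** A finite set $G\subset\mathbb R^D$ *generates* the vectors $\sum_{g\in G}\mu_gg$ in which all $\mu_g>0$. A linear form *cuts* $G$ if it is positive on one element of $G$ and negative on another. A form that does not cut $G$ has the same sign, in $\{-,0,+\}$, on all vectors generated by $G$.

**Lemma 3.** Let $\Phi$ be a random list of at most $S$ linear forms on $\mathbb R^D$, with finitely many possible outcomes, and let $0<\epsilon<1$. There is a family of at most $(2DS/\epsilon)^{O(D^2)}$ sets, each of at most $D$ vectors, such that:

1. every vector in $\mathbb R^D$ is generated by a set in the family;
2. each set in the family is cut by some form of $\Phi$ with probability at most $\epsilon$.

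*Proof.* Draw $u=\lceil(2DS/\epsilon)^6\rceil$ independent copies of $\Phi$. Collect their forms and add the $D$ coordinate forms. For $v\in\mathbb R^D$, consider the cone of all $w$ such that, for every collected form $\varphi$,

$$\varphi(v)\ge0\Rightarrow\varphi(w)\ge0\qquad\text{and}\qquad\varphi(v)\le0\Rightarrow\varphi(w)\le0.$$

This polyhedral cone contains $v$, and it is pointed because it lies in an orthant. By Carathéodory's theorem, $v$ is generated by a set $G$ of at most $D$ unit vectors on its extreme rays. No collected form cuts $G$.

Each of these unit vectors is specified by a sign and the indices of $D-1$ linearly independent collected forms that vanish on it. So $G$ has one of at most $Q=(3(uS+D))^{D^2}$ *names*, and a name refers to at most $D^2$ of the draws.

Fix a name and condition on the draws to which it refers. If it specifies a set that $\Phi$ cuts with probability greater than $\epsilon$, then all other draws leave that set uncut with probability at most $e^{-\epsilon(u-D^2)}$. By the choice of $u$, we have $Qe^{-\epsilon(u-D^2)}<1$. Hence there is an outcome of the draws in which every named set that is left uncut satisfies item 2. These sets form the family. □

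**Product sets.** Fix maps $v_1,\dots,v_T:\Omega\to\mathbb R^D$. A function of $B=(B_1,\dots,B_T)\in\Omega^T$ has *level* $j$ if it is of the form

$$\psi_{B_j}\big(v_1(B_1),\dots,v_{j-1}(B_{j-1})\big),$$

where $\psi_{B_j}$ is a multilinear form that may depend arbitrarily on $B_j$. For $j=1$, this is any function of $B_1$.

A set $E\subseteq\Omega^T$ has *complexity* $S$ if $E=E_1\cap\dots\cap E_T$, where membership in $E_j$ is determined by $B_j$ and the signs of at most $S$ functions of level $j$.

**Lemma 4.** If $E$ has complexity $S$ and density at least $\eta>0$, then $E$ contains a product $\Omega_1\times\dots\times\Omega_T$ in which each $\Omega_j$ has density at least

$$2^{-O\left(D^2\,(T\log D+\log(S/\eta))\right)}.$$

*Proof.* We remove one factor at a time. If $T=1$, take $\Omega_1=E$. Otherwise, let $B'=(B_2,\dots,B_T)$ be uniform. For fixed $B'$, each defining function of level at least 2 is a linear form in $v_1(B_1)$. This gives a random list $\Phi(B')$ of at most $TS$ forms. Lemma 3, with $\epsilon=\eta/4$, yields a family of $Q\le(8DTS/\eta)^{O(D^2)}$ sets.

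Regard $E_1$ as a subset of $\Omega$. To each $x\in E_1$, assign a set of the family that generates $v_1(x)$. This divides $E_1$ into at most $Q$ classes. The classes of density below $\eta/(4Q)$ together contribute less than $\eta/4$ to the density of $E$. So there are a class $\Omega_1$ of density at least $\eta/(4Q)$ and an element $x^*\in\Omega_1$ with $\Pr[(x^*,B')\in E]\ge3\eta/4$.

Let $G$ be the set assigned to this class, and put

$$E'=\{B' : (x^*,B')\in E\text{ and no form of }\Phi(B')\text{ cuts }G\}.$$

The density of $E'$ is at least $\eta/2$. For $B'\in E'$ and $x\in\Omega_1$, each form of $\Phi(B')$ has the same sign on $v_1(x)$ as on $v_1(x^*)$. Since also $x\in E_1$, we get $\Omega_1\times E'\subseteq E$.

Moreover, $E'$ has complexity $(D+1)S$ with respect to $v_2,\dots,v_T$. Its defining functions are obtained from those of $E$ by substituting $v_1(x^*)$ or an element of $G$ for the first argument. Both conditions in the definition of $E'$ are conjunctions, over the levels, of conditions of the required form.

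Now repeat the step with $E'$. In all steps the density is at least $2^{-T}\eta$ and the complexity is at most $(D+1)^TS$. Inserting these values into $\eta/(4Q)$ gives the bound. □

**Pairs of both kinds.** We also need a standard consequence of McDiarmid's inequality [16]. That inequality concerns functions on $\{0,1\}^n$ that change by at most 1 when one bit is flipped. For $\theta\ge0$, such a function lies at least $\theta$ above its mean with probability at most $e^{-2\theta^2/n}$, and likewise below.

**Lemma 5.** If $\Omega',\Omega''\subseteq\Omega$ have density greater than $e^{-r^7/512}$, then $\Omega'\times\Omega''$ contains pairs of both kinds.

*Proof.* Suppose that there is no pair of kind 0. The Hamming distance to $\Omega'$ is then $0$ on $\Omega'$ and greater than $\ell$ on $\Omega''$. Throughout one of the two sets, it deviates from its mean by at least $\ell/2$ in a fixed direction. That set has density at most $e^{-\ell^2/(2n)}=e^{-r^7/512}$, a contradiction. For kind 1, first flip all bits of the blocks in $\Omega''$. □

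**Snapshots.** Let $\mathcal H$ be an $r$-bounded deterministic RA of degree $\Delta$, with at most $K$ registers per location. We treat a blocked run as being in an extra rejecting location.

Put $T=2t$, and write $B=(x^1,y^1,\dots,x^t,y^t)\in\Omega^T$. The recording phase is defined and feasible for every $B$ and every $z\in\{0,1\}^t$, whether or not the pairs have a kind. Split it into $T$ consecutive *parts*, where part $j$ handles the block $B_j$. The opening actions belong to part 1, and each action $bit_{z_i}$ belongs to the part for $y^i$. The boundaries of the parts depend on neither $B$ nor $z$.

Let $\mathrm{val}(x)$ be the number with binary digits $x$. The data value at a position $i$ in part $j$ has the form

$$e_i(B_j)+\sum_{h<j}a_{i,h}\,\mathrm{val}(B_h), \tag{2}$$

for a fixed function $e_i$ and fixed numbers $a_{i,h}$. For values of $X$ and $Y$, each $a_{i,h}$ is zero or a power of two. All other values are constants. In particular, no data value depends on $z$.

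The *snapshot* of a run after a part consists of its location and, for each register, the position from which its content was taken. There are at most $(2^r+1)M^K$ snapshots. This number is less than $2^t$, since $K\le r$, $M\le r^{16}$ and $t=r^2$.

For every $B$, there are thus $z\ne z'$ for which $\mathcal H$ has the same snapshot after part $T$. There are at most $2^{2t}\cdot2^{2Tt}\le2^{6t^2}$ possibilities for $z$, $z'$ and their two sequences of $T$ snapshots. Fix the most frequent possibility. Let $E$ be the set of all $B$ for which the runs with these $z$ and $z'$ have these snapshots. Its density is at least $\eta=2^{-6r^4}$.

**The complexity of $E$.** Let $I_j$ be the set of positions in part $j$ that occur in one of the two snapshots after part $j$. Then $|I_j|\le2K$. A position that has been dropped from the registers cannot return. So every position in part $j$ that occurs in a later snapshot also belongs to $I_j$.

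Let $v_j(x)$ list all monomials of degree at most $\Delta$, including the monomial 1, in the numbers $\mathrm{val}(x)$ and $e_i(x)$ for $i\in I_j$. There are at most $(2K+2)^\Delta\le r$ of them, and we pad with zeros to dimension $D=r$.

Let $E_j$ be the set of $B$ for which, for both $z$ and $z'$, reading part $j$ leads from the fixed snapshot after part $j-1$ to the fixed snapshot after part $j$. For $j=1$, the runs start in the initial location. Then $E=E_1\cap\dots\cap E_T$.

The block $B_j$ determines the actions in part $j$. Given these actions, the two runs through this part are determined by the signs of the polynomials of $\mathcal H$, evaluated at positions in part $j$ and in $I_1\cup\dots\cup I_{j-1}$. There are at most $2^rM^{K+1}\le2^t$ such evaluations.

Fix $B_j$. By (2), each evaluation is a polynomial of degree at most $\Delta$ in the numbers $\mathrm{val}(B_h)$ and $e_i(B_h)$, for $h<j$ and $i\in I_h$. Each of its monomials is a product of one entry from each of $v_1(B_1),\dots,v_{j-1}(B_{j-1})$. The evaluation therefore has level $j$, and $E$ has complexity $S=2^t$.

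**Two scripts that are confused.** By Lemma 4, $E$ contains a product $\Omega_1\times\dots\times\Omega_T$ whose factors have density at least $2^{-O(r^6)}$. For large $r$, this exceeds $e^{-r^7/512}$.

Choose an index $i_0$ with $z_{i_0}\ne z'_{i_0}$. By Lemma 5, we can pick $(x^i,y^i)\in\Omega_{2i-1}\times\Omega_{2i}$ of kind 1 for $i=i_0$, and of kind 0 for all other $i$. Let $\sigma$ and $\sigma'$ be the scripts of these pairs with $z$ and $z'$, respectively. Then $f(\sigma)\ne f(\sigma')$.

The chosen blocks form an element of $E$, so the two recording phases end in the same snapshot. They have the same data values, so the contents of the registers agree as well. The two checking phases are identical. Hence $\mathcal H$ gives the same verdict on $[\sigma\,bit_0]$ and $[\sigma'\,bit_0]$, whereas $\mathcal A_*$ accepts exactly one of these words. This proves the following theorem.

**Theorem 1.** For every $r$-bounded deterministic RA $\mathcal H$, there are a script $\sigma$ and a bit $b$ such that $\mathcal H$ and $\mathcal A_*$ disagree on $[\sigma\,bit_b]$. □

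## 5 Lower Bounds for Learning

**The teacher.** For each $r$-bounded deterministic hypothesis $\mathcal H$, fix a word $w_{\mathcal H}$ as in Theorem 1. The teacher for $\mathcal A_c$ returns $w_{\mathcal H}$ whenever this word is a counterexample to $\mathcal H$. In all other cases it gives any correct answer.

Fix the random choices of a learner. Consider the *ideal run*, in which slice queries are answered according to $\mathcal A_*$ and each hypothesis $\mathcal H$ receives $w_{\mathcal H}$. Stop this run after $2^k$ queries, or just before the first hypothesis that is not $r$-bounded. The ideal run does not depend on $c$.

Each of its queries concerns one sequence of actions, namely the slice query itself or the actions of $w_{\mathcal H}$. By Lemma 2, with probability at least $1-2^k\cdot2^{-2k}$ over $c$, the slices of $\mathcal A_c$ and $\mathcal A_*$ agree for all these sequences. In that case the real run begins with the ideal run. Averaging over the learner's random choices gives a single secret for which this happens with probability at least $1-2^{-k}$. We obtain the main theorem.

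**Theorem 2.** Let $k\le r\le2^k$ be sufficiently large powers of two. For every learner with deterministic RA hypotheses, there are a target and a teacher with the following properties.

1. The target is a deterministic RA over the theory of addition, with five registers, size $O(k^7)$ and a finite language.
2. With probability at least $1-2^{-k}$, as long as the learner has made at most $2^k$ slice and equivalence queries and all its hypotheses have been $r$-bounded, each equivalence query returns a counterexample of length at most $r^{16}$. □

The theorem also holds if counterexamples must be shortest. To see this, let $w_{\mathcal H}$ be a shortest word on which $\mathcal H$ and $\mathcal A_*$ disagree. It has length at most $M$, and all $\mathcal A_c$ agree with $\mathcal A_*$ on words shorter than $M$.

**Corollary 1.** Fix $\Delta$. Suppose that a learner uses deterministic hypotheses of degree $\Delta$. Suppose also that it succeeds with probability at least $1/2$ for every deterministic five-register target over the theory of addition and every teacher.

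1. For all large $s$, there are a target of size at most $s$ and a teacher for which, with probability at least $1/3$, the learner makes $2^{\Omega(s^{1/7})}$ queries or submits a hypothesis of size $2^{\Omega(s^{1/7})}$.
2. There is no polynomial $q$ such that, at all times, the number of queries and the size of the hypotheses are at most $q(s+m)$, and the number of registers per location is at most $q(s)\,m^{1/(17\Delta)}$. Here $s$ is the size of the target, and $m\ge1$ is the length of the longest counterexample so far.

*Proof.* For item 1, take $k=\Theta(s^{1/7})$ and $r=2^k$. A hypothesis that is not $r$-bounded has size greater than $2^r$ or more than $2^{k/\Delta}/2-1$ registers.

For item 2, take $r=2^{\lceil\sqrt k\rceil}$. As long as $m\le r^{16}$, we have $q(s+m)=2^{O(\sqrt k)}$, which is less than both $2^k$ and $2^r$ for large $k$. We also have $(2K+2)^\Delta\le k^{O(1)}r^{16/17}\le r$. By induction over its queries, the learner stays within the limits of Theorem 2, and so fails with probability at least $1-2^{-k}$. □

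The size of hypotheses must appear in item 1. Submitting the majority vote of all remaining candidates identifies a target with polynomially many equivalence queries [3], at the price of very large hypotheses.

The corollary does not contradict the bounds in [6], which refer to the automaton induced by the tree oracle. It shows that such bounds, with hypotheses of polynomial size, cannot hold in terms of the smallest automaton.

**Symbolic traces.** In the model of [18], all locations are accepting. Two distinct transitions from one location with the same action must have guards that are not jointly satisfiable. The *symbolic trace* of a path lists its actions and guards. In the guard of step $i$, the parameter $p$ is replaced by a marker for position $i$, and each register by a marker for the position from which its content was taken.

The *symbolic language* of an RA consists of the satisfiable traces of paths from its initial location, and traces are compared syntactically. A symbolic equivalence query asks whether the symbolic languages of the hypothesis and the target are equal. If they are not, it returns a trace in their symmetric difference. Membership of a trace can be decided by one slice query.

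Take $r=k$. For a script $\sigma$ and a bit $b$, let $\tau(\sigma,b)$ be the trace of $\sigma\,bit_b$ under the guards and assignments of Sec. 3. Let $\mathcal H$ be an RA in this model of size at most $2^k$, with any registers and relations. We claim that $\mathcal H$ and $\mathcal A_*$ disagree on some $\tau(\sigma,b)$.

Suppose not. The *shape* of a guard is obtained by replacing all its registers by one variable. Keep only those transitions of $\mathcal H$ whose guard has the same shape as the guard of their action in Sec. 3. At most one transition remains for each location and action. Indeed, these shapes are satisfiable, so two such guards could be satisfied together by giving all registers the same value. Erasing guards and registers therefore gives a deterministic RA $\mathcal H'$, which is $k$-bounded.

For each script $\sigma$, the automaton $\mathcal H$ has a path with trace $\tau(\sigma,f(\sigma))$. All transitions of this path are kept, so $\mathcal H'$ accepts $[\sigma\,bit_{f(\sigma)}]$. If $\mathcal H'$ also accepted $[\sigma\,bit_{1-f(\sigma)}]$, then the location before the last step would have a $bit_{1-f(\sigma)}$-transition in $\mathcal H$ with guard $p=p+p$. The trace $\tau(\sigma,1-f(\sigma))$ would then belong to the symbolic language of $\mathcal H$, contrary to our assumption. Thus $\mathcal H'$ agrees with $\mathcal A_*$ on all words $[\sigma\,bit_b]$. This contradicts Theorem 1 and proves the claim.

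The teacher can now return a trace $\tau(\sigma,b)$ in place of $w_{\mathcal H}$, and the argument for Theorem 2 applies unchanged. This yields our last result.

**Theorem 3.** Let $k$ be a sufficiently large power of two. For every learner of symbolic languages that uses slice queries and symbolic equivalence queries, there are a five-register target of size $O(k^7)$ over the theory of addition and a teacher with the following property. With probability at least $1-2^{-k}$, every equivalence query returns a counterexample of length at most $k^{16}$, until the learner has made more than $2^k$ queries or submitted a hypothesis of size greater than $2^k$.

In particular, no algorithm with RA hypotheses in the model of [18] learns these symbolic languages in time polynomial in the size of the target and the length of counterexamples. □

## 6 Conclusions

Register automata with addition do not admit the guarantees that $L^*$ gives for finite automata, if hypotheses are deterministic RAs with polynomial guards of bounded degree. Faster tree oracles and access to guards do not change this. The obstacle is that a language can have no automaton of moderate size although any $2^k$ of its slices are consistent with an automaton of size $O(k^7)$.

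For data languages, our proofs do not cover unrestricted nondeterministic hypotheses, hypotheses that perform arithmetic in assignments, or polynomial learners whose number of registers grows as a sufficiently large power of the counterexample length. They also do not apply to learners that can read the control state, or to theories with increments but no doubling. We leave these cases, and the optimal exponent in Corollary 1, open.
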